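# On a Short Proof of the Consistency of the Iterative Bayesian Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local privacy model, a curator sees only randomized versions of the users' data and must recover the original distribution from them. The iterative Bayesian update (IBU) is an estimator that applies to any randomizing mechanism. ElSalamouny and Palamidessi proved that IBU is consistent if the mechanism satisfies identification, continuity, and dominance. Their proof invokes the general theory of maximum likelihood and checks its hypotheses mechanism by mechanism. We give a self-contained proof whose statistical part consists of taking one derivative and expanding one square. It shows that identification alone is necessary and sufficient, and it yields almost sure convergence and an explicit error bound.

**Index Terms:** local privacy, iterative Bayesian update, consistency, maximum likelihood.

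## 1 Introduction

Statistics on sensitive attributes are often collected by a party that the users do not trust. In the *local* privacy model, each user therefore passes their value through a known random mechanism and reports only the result. The iterative Bayesian update (IBU) [2] estimates the distribution of the original values from these reports, and it converges to a maximum likelihood estimate (MLE).

An estimator is *consistent* if it approaches the true distribution as the number of users grows. The main theoretical result of ElSalamouny and Palamidessi [1, Theorems 2 and 3] is that IBU is consistent under three conditions on the mechanism: identification, continuity, and dominance. They characterize identification by the rank of the mechanism and by the strict concavity of the log-likelihood. They then verify the three conditions for six mechanisms [1, Corollaries 7–9].

We prove all these consistency results directly. Let $p$, $q$, and $r$ be the true, empirical, and fitted distributions of the reports. The likelihood cannot increase when the MLE moves towards the truth, which gives $\sum_z p_zq_z/r_z\le1$. Expanding a square turns this into

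$$\sum_z\frac{\big(r_z-\sqrt{p_zq_z}\big)^2}{r_z}\;\le\;2-2\sum_z\sqrt{p_zq_z}.$$

The right side does not involve the estimate, and it tends to $0$ as $q\to p$. Hence $r\to p$, and linear algebra finishes the proof.

### 1.1 Contributions

- We prove consistency from the inequality above, with no uniform law of large numbers, covering argument, or integrability condition. Finite and infinite output alphabets are treated alike.
- We recover the characterization of identification in [1], and consistency for all six mechanisms. The same proof covers the exponential and non-truncated planar geometric mechanisms, which [1] leaves to future work.
- We derive an error bound that holds for every number of users.

### 1.2 Structure of the paper

Section 2 compares our argument with earlier ones, and Section 3 fixes the model. Section 4 outlines the proof. Section 5 states three lemmas, and Section 6 states the theorem and its corollaries. Section 7 concludes. All proofs are given in full in the two appendices.

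## 2 Related work

The proof in [1] imports two results. One is the convergence of IBU to an MLE, obtained in [3] from a general theory of expectation–maximization. The other is the consistency theorem of Newey and McFadden [4], which rests on a uniform law of large numbers. Applying it requires dominating functions, which are built separately for the geometric and taxicab mechanisms. For $k$-ary randomized response alone, Pinzón et al. [5] give a formula for the MLE and bound its error.

IBU estimates the weights of a mixture with known components, so other classical arguments apply too. For finitely many outputs, one can combine the inequality $D(q\|r)\le D(q\|p)$ between Kullback–Leibler divergences with Pinsker's inequality. For infinitely many outputs, this route needs a condition on the tail of $p$, as in Rao [6]. Pfanzagl [7] avoids such conditions by using the convexity of the model, so the fact that dominance can be dropped is known in statistics. His proof, streamlined by Chen [8], uses local suprema of the likelihood and a finite cover of the parameter space.

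The closest earlier argument, and the shortest we know in this generality, is the *basic inequality* for convex models of van de Geer [9] and Patilea [10]; see also [11]. It takes four steps:

1. Compare the likelihoods of $r$ and $(r+p)/2$.
2. Linearize the logarithm.
3. Bound the population term by a distance between $r$ and $p$.
4. Bound the sampling term uniformly over the model.

For discrete outputs, the last step can be done with $\|q-p\|_1$, which gives $\|r-p\|_1\le2\|q-p\|_1^{1/2}$. We share with these works the idea of moving the estimate towards the truth. Our square removes the midpoint and the split into population and sampling terms, so there is nothing left to bound uniformly. It also gives the sharper bound $2\|\sqrt q-\sqrt p\|_2$. We have not found this use of the square (Lemma 2) in the literature.

The other ingredients are known, and we prove them to keep the paper self-contained. Lemma 1 is the first-order condition for mixtures; see Lindsay [12]. Lemma 3 and its divergence argument are due to Csiszár and Tusnády [13]; see also Cover [14], Vardi, Shepp, and Kaufman [15], and the short proof of Iusem [16]. The link between identification and linear independence goes back to Yakowitz and Spragins [17], and the link with strict concavity is from [1]. The Fourier argument in Corollary 1 is the standard one for positive definite kernels [18, Ch. 6].

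## 3 Preliminaries

### 3.1 The local privacy model

Let $\mathcal X$ be a finite alphabet and $\mathcal C$ the set of distributions on it, written as row vectors. Finiteness of $\mathcal X$ is equivalent to the compactness of $\mathcal C$ assumed in [1, Theorem 2]. A *mechanism* is a stochastic matrix $M=(M_{xz})$ with rows indexed by $\mathcal X$ and columns indexed by a finite or countably infinite set $\mathcal Z$. We delete zero columns, since those outputs never occur. The mechanism satisfies *identification* if $\phi\mapsto\phi M$ is injective on $\mathcal C$.

The users' values are drawn independently from $\theta\in\mathcal C$ and are randomized independently. Their $n$ reports are thus i.i.d. with distribution $p=\theta M$. Let $q_z$ be the fraction of reports equal to $z$, and let $S=\{z:q_z>0\}$. We measure the sampling error by the Hellinger distance $h\ge0$, where

$$h^2=\sum_z\big(\sqrt{q_z}-\sqrt{p_z}\big)^2=2-2\sum_z\sqrt{p_zq_z}. \tag{1}$$

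### 3.2 The log-likelihood

The log-likelihood of $\phi\in\mathcal C$, divided by $n$, is

$$L(\phi)=\sum_{z\in S}q_z\log(\phi M)_z\in[-\infty,0].$$

An MLE is a maximizer of $L$ on $\mathcal C$. One exists because $e^{nL}$ is a polynomial and $\mathcal C$ is compact. The maximum is finite, because $L$ is finite at every distribution of full support.

Strict concavity of $L$ is understood on the set where $L$ is finite. This set is all of $\mathcal C$ when $M$ has positive entries.

### 3.3 The iterative Bayesian update

When $L(\phi)$ is finite, define the *update factors*

$$c_x(\phi)=\sum_{z\in S}\frac{q_zM_{xz}}{(\phi M)_z},\qquad\text{which satisfy}\qquad\sum_x\phi_xc_x(\phi)=1. \tag{2}$$

Fix any $\theta^0\in\mathcal C$ of full support. IBU is the iteration

$$\theta^{t+1}_x=\theta^t_x\,c_x(\theta^t).$$

By induction, $\theta^t_x>0$ whenever $M_{xz}>0$ for some $z\in S$. Hence $L(\theta^t)$ stays finite, and the iteration is well defined in $\mathcal C$.

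As in [1], the IBU estimate is $\lim_t\theta^t$; Lemma 3 shows that this limit exists. IBU is *consistent* if, for every $\theta\in\mathcal C$, the estimate converges to $\theta$ in probability as $n\to\infty$.

## 4 Roadmap of the results

The argument starts from one fact: at an MLE, no update factor exceeds $1$ (Lemma 1). This fact is used twice. With a square, it shows that every MLE nearly reproduces $p$ (Lemma 2). With Jensen's inequality, it shows that IBU converges to an MLE (Lemma 3).

$$\text{Lemma 1}\ \Longrightarrow\ \text{Lemmas 2 and 3}\ \Longrightarrow\ \text{Theorem 1}.$$

The three lemmas are deterministic and hold for every mechanism and every set of reports. Probability enters Theorem 1 only through the strong law of large numbers for the frequencies $q_z$.

## 5 Properties of the MLE

The number $c_x(\phi)-1$ is the slope of $L$ at $\phi$ towards the point mass at $x$. This gives the first lemma.

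**Lemma 1.** *Every MLE $\hat\theta$ satisfies $c_x(\hat\theta)\le1$ for all $x$, with equality if $\hat\theta_x>0$.*

Averaging these inequalities with the weights $\theta_x$ brings in the true distribution.

**Lemma 2 (the square).** *Let $\hat\theta$ be an MLE and $r=\hat\theta M$. Then*

$$\sum_{z:\,r_z>0}\frac{\big(r_z-\sqrt{p_zq_z}\big)^2}{r_z}\le h^2. \tag{3}$$

*In particular, $|r_z-\sqrt{p_zq_z}|\le h$ for every $z\in\mathcal Z$.*

These two lemmas suffice for the consistency of the MLE. The third transfers it to IBU.

**Lemma 3 ([13]).** *The iterates $\theta^t$ converge to an MLE.*

None of the lemmas requires the MLE to be unique or to have full support.

## 6 Consistency of IBU

**Theorem 1 (consistency).** *For every mechanism $M$, the following are equivalent.*

- *(i) $M$ satisfies identification.*
- *(ii) $L$ is strictly concave for some set of reports.*
- *(iii) $M$ has $|\mathcal X|$ linearly independent columns.*
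- *(iv) For every $\theta\in\mathcal C$, with probability one, every sequence of MLEs converges to $\theta$ as $n\to\infty$.*
- *(v) IBU is consistent.*

The equivalence of (i)–(iii) is Theorem 3 of [1]. The implication (i)⇒(iv) contains Theorem 2 of [1], which concludes convergence in probability under two further assumptions. For a report $Z$, these are the almost sure continuity of $\phi\mapsto\log(\phi M)_Z$ and the dominance condition $\mathbf E\sup_\phi|\log(\phi M)_Z|<\infty$, both for every $\theta$. Dominance fails whenever $M$ has a zero entry, whereas Theorem 1 allows such entries.

### 6.1 Consistency for particular mechanisms

Let $\varepsilon>0$ and $k=|\mathcal X|$. The $k$-RR mechanism has $\mathcal Z=\mathcal X$. It reports the true value with probability $e^\varepsilon/(k-1+e^\varepsilon)$, and each other value with probability $1/(k-1+e^\varepsilon)$. Basic RAPPOR encodes $x$ by its indicator vector and flips each bit independently with probability $1/(1+e^{\varepsilon/2})$.

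The metric mechanisms we consider share one form. They have $\mathcal X\subseteq\mathcal Z\subset\mathbb R^d$ with $d\in\{1,2\}$, and

$$M_{xz}=b_x\,a_z\,e^{-\kappa\|x-z\|},\qquad a_z,\,b_x,\,\kappa>0. \tag{4}$$

With the $\ell_1$ norm and $b_x=1$, this includes the linear geometric and taxicab mechanisms of [1, Section 5], truncated or not. With the Euclidean norm, it includes the non-truncated planar geometric mechanism. It also includes the exponential mechanism, for which $a_z=1$ and $b_x$ normalizes row $x$.

**Corollary 1.** *Under $k$-RR, basic RAPPOR, and every mechanism (4) with the $\ell_1$ or Euclidean norm, the MLE and the IBU estimate converge almost surely to $\theta$.*

### 6.2 On the estimation error of IBU

The Cauchy–Schwarz inequality makes Lemma 2 quantitative.

**Corollary 2.** *Let $B$ be an invertible matrix formed by $|\mathcal X|$ columns of $M$, and let $\beta$ be the largest $\ell_1$ norm of a row of $B^{-1}$. Every MLE $\hat\theta$, and hence the IBU estimate, satisfies*

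$$\|\hat\theta M-\theta M\|_1\le2h,\qquad \mathbf E\|\hat\theta-\theta\|_1^2\le4\beta^2\sum_z\min\{2p_z,\,1/n\}.$$

For finite $\mathcal Z$, the last bound is at most $4\beta^2|\mathcal Z|/n$, whatever the true distribution.

## 7 Conclusion and future work

The consistency of IBU follows from the first-order condition at an MLE, and it holds exactly when the mechanism has rank $|\mathcal X|$. As in [1], our results concern the limit of the iteration, with one mechanism shared by all users. We have not treated stopping rules or users with different mechanisms. We have also not checked the rank of the truncated planar geometric mechanism.

## References

[1] E. ElSalamouny and C. Palamidessi, "On the consistency and performance of the iterative Bayesian update," *IEEE Trans. Dependable Secure Comput.*, 2026. arXiv:2508.09980.

[2] D. Agrawal and C. C. Aggarwal, "On the design and quantification of privacy preserving data mining algorithms," *Proc. PODS*, 2001.

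[3] E. ElSalamouny and C. Palamidessi, "Generalized iterative Bayesian update and applications to mechanisms for privacy protection," *Proc. IEEE EuroS&P*, 2020.

[4] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," *Handbook of Econometrics*, vol. 4, 1994.

[5] C. A. Pinzón, E. ElSalamouny, L. Massot, A. Miller, H. H. Arcolezi, and C. Palamidessi, "Estimating the true distribution of data collected with randomized response," arXiv:2601.08603, 2026.

[6] C. R. Rao, "Maximum likelihood estimation for the multinomial distribution with infinite number of cells," *Sankhyā*, vol. 20, 1958.

[7] J. Pfanzagl, "Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures," *J. Statist. Plann. Inference*, vol. 19, 1988.

[8] J. Chen, "Consistency of the MLE under mixture models," *Statist. Sci.*, vol. 32, 2017.

[9] S. van de Geer, *Empirical Processes in M-Estimation*. Cambridge Univ. Press, 2000.

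[10] V. Patilea, "Convex models, MLE and misspecification," *Ann. Statist.*, vol. 29, 2001.

[11] A. K. H. Kim, G. Kur, and A. Guntuboyina, "Convergence rates for estimating multivariate scale mixtures of uniform densities," arXiv:2410.10251, 2024.

[12] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.*, vol. 11, 1983.

[13] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. 1, 1984.

[14] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[15] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[16] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Rev. Bras. Probab. Estat.*, vol. 6, 1992.

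[17] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, 1968.

[18] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[19] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton Univ. Press, 1971.

## Appendix A: Proofs of Section 5

**Lemma 1.** *Every MLE $\hat\theta$ satisfies $c_x(\hat\theta)\le1$, with equality if $\hat\theta_x>0$.*

*Proof.* Let $e_x$ be the point mass at $x$. On $[0,1]$, the function $\gamma\mapsto L((1-\gamma)\hat\theta+\gamma e_x)$ is maximal at $0$. Its derivative there, $c_x(\hat\theta)-1$, is therefore at most $0$. The equality case follows from $\sum_x\hat\theta_xc_x(\hat\theta)=1$. ∎

**Lemma 2.** *Inequality (3) holds, and $|r_z-\sqrt{p_zq_z}|\le h$ for every $z$.*

*Proof.* Since $L(\hat\theta)$ is finite, $r_z=0$ implies $q_z=0$. Expanding the square thus gives

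$$\sum_{z:\,r_z>0}\frac{\big(r_z-\sqrt{p_zq_z}\big)^2}{r_z}=1-2\sum_z\sqrt{p_zq_z}+\sum_{z\in S}\frac{p_zq_z}{r_z}.$$

The last sum equals $\sum_x\theta_xc_x(\hat\theta)$, which is at most $1$ by Lemma 1. By (1), this proves (3). The pointwise bound follows from $r_z\le1$ when $r_z>0$, and its left side is $0$ when $r_z=0$. ∎

**Lemma 3.** *The iterates $\theta^t$ converge to an MLE.*

*Proof.* Let $\hat\theta$ be any MLE and $r=\hat\theta M$. Consider the Kullback–Leibler divergence

$$D(\phi)=\sum_{x:\,\hat\theta_x>0}\hat\theta_x\log\frac{\hat\theta_x}{\phi_x}.$$

It is a continuous map from $\mathcal C$ to $[0,\infty]$ that vanishes only at $\hat\theta$ (Gibbs' inequality).

Suppose $\hat\theta_x>0$. By Lemma 1, the weights $w_{xz}=q_zM_{xz}/r_z$, for $z\in S$, sum to $1$. In particular $M_{xz}>0$ for some $z\in S$, so $\theta^t_x>0$ for all $t$. Jensen's inequality gives

$$\log\frac{\theta^{t+1}_x}{\theta^t_x}=\log\sum_{z\in S}w_{xz}\frac{r_z}{(\theta^tM)_z}\ \ge\ \sum_{z\in S}w_{xz}\log\frac{r_z}{(\theta^tM)_z}.$$

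Multiply by $\hat\theta_x$ and sum over these $x$. Since $\sum_x\hat\theta_xw_{xz}=q_z$, we get

$$D(\theta^t)-D(\theta^{t+1})\ \ge\ L(\hat\theta)-L(\theta^t)\ \ge\ 0. \tag{5}$$

The left sides sum to at most $D(\theta^0)<\infty$, so $L(\theta^t)\to\max L$. By continuity of $e^{nL}$, every limit point of $(\theta^t)$ is an MLE.

Now choose $\hat\theta$ to be a limit point. Then $D(\theta^t)$ tends to $0$ along a subsequence and is non-increasing by (5), so it tends to $0$. Hence $\hat\theta$ is the only limit point, and $\theta^t\to\hat\theta$ by compactness. ∎

## Appendix B: Proofs of Section 6

**Theorem 1.** *Conditions (i)–(v) are equivalent.*

*Proof.* When (iii) holds, let $B$ be an invertible matrix formed by $|\mathcal X|$ columns of $M$.

(iii)⇒(iv). By the strong law of large numbers and the countability of $\mathcal Z$, with probability one $q_z\to p_z$ for all $z$. Work on this event. For each finite $F\subseteq\mathcal Z$, (1) gives $\limsup_n h^2\le2-2\sum_{z\in F}p_z$. Hence $h\to0$. By Lemma 2, any sequence of MLEs satisfies $(\hat\theta M)_z\to p_z$ for every $z$. Thus $\hat\theta B\to\theta B$, and so $\hat\theta\to\theta$.

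(iv)⇒(v). The IBU estimate is an MLE by Lemma 3, and almost sure convergence implies convergence in probability.

(v)⇒(i). If $\theta M=\phi M$, the estimate has the same law under $\theta$ as under $\phi$. It then converges in probability to both, so $\theta=\phi$.

(iii)⇒(ii). Take one report for each column of $B$. Then $L$ is the injective linear map $\phi\mapsto\phi B$ followed by $y\mapsto|\mathcal X|^{-1}\sum_z\log y_z$, which is strictly concave on positive vectors.

(i)⇒(iii) and (ii)⇒(iii). If (iii) fails, the columns of $M$ do not span $\mathbb R^{\mathcal X}$, so $wM=0$ for some $w\ne0$. Then $\sum_xw_x=\sum_z(wM)_z=0$. Let $u$ be the uniform distribution. For small $|\tau|$, the vectors $u+\tau w$ are distinct distributions of full support with the same image under $M$. So (i) fails. For any reports, $L$ is finite and constant on this segment, so (ii) fails too. ∎

**Corollary 1.** *Almost sure convergence holds under $k$-RR, basic RAPPOR, and the mechanisms (4).*

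*Proof.* By Theorem 1 and Lemma 3, it suffices to check (i) or (iii). The probability that $k$-RR reports $x$, and the probability that bit $x$ of a RAPPOR report equals $1$, are respectively

$$\frac{1+(e^\varepsilon-1)\theta_x}{k-1+e^\varepsilon}\qquad\text{and}\qquad\frac{1+(e^{\varepsilon/2}-1)\theta_x}{1+e^{\varepsilon/2}}.$$

Each determines $\theta_x$, which gives (i).

For (4), we use the characteristic function of the Cauchy distribution [19, Ch. I]: $e^{-\kappa\|v\|}=\int_{\mathbb R^d}e^{i\langle v,\xi\rangle}f(\xi)\,d\xi$, where

$$f(\xi)=\prod_{j=1}^d\frac{\kappa}{\pi(\kappa^2+\xi_j^2)}\qquad\text{or}\qquad f(\xi)=\frac{\kappa}{2\pi(\kappa^2+\|\xi\|_2^2)^{3/2}}.$$

The first density is for the $\ell_1$ norm, and the second is for the Euclidean norm in the plane. For $d=1$ the two norms coincide. For real $w\ne0$,

$$\sum_{x,z\in\mathcal X}w_xw_z\,e^{-\kappa\|x-z\|}=\int_{\mathbb R^d}\Big|\sum_xw_xe^{i\langle x,\xi\rangle}\Big|^2f(\xi)\,d\xi>0,$$

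because $f>0$ and distinct exponentials are linearly independent continuous functions. So the matrix $(e^{-\kappa\|x-z\|})_{x,z\in\mathcal X}$ is invertible. It stays invertible when its rows are scaled by $b_x$ and its columns by $a_z$, which gives (iii). ∎

**Corollary 2.** *Every MLE satisfies $\|\hat\theta M-\theta M\|_1\le2h$ and $\mathbf E\|\hat\theta-\theta\|_1^2\le4\beta^2\sum_z\min\{2p_z,1/n\}$.*

*Proof.* Put $r=\hat\theta M$ and $g_z=\sqrt{p_zq_z}$. Since $\sum_zr_z=1$, Cauchy–Schwarz and (3) give $\|r-g\|_1\le h$. Cauchy–Schwarz also gives

$$\|g-p\|_1=\sum_z\sqrt{p_z}\,\big|\sqrt{q_z}-\sqrt{p_z}\big|\le h.$$

Hence $\|r-p\|_1\le2h$, and $\|\hat\theta-\theta\|_1\le\beta\|(\hat\theta-\theta)B\|_1\le2\beta h$.

It remains to bound $\mathbf E h^2$. If $p_z=0$, then $q_z=0$ almost surely. Otherwise $(\sqrt{q_z}-\sqrt{p_z})^2$ is at most $q_z+p_z$, whose mean is $2p_z$. It is also at most $(q_z-p_z)^2/p_z$, whose mean is $(1-p_z)/n$. Summing over $z$ gives $\mathbf E h^2\le\sum_z\min\{2p_z,1/n\}$. ∎
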